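# Sharp Error Rates and a Central Limit Theorem for Combinatorial Sequential Monte Carlo on Posets of Unbounded Height

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combinatorial Sequential Monte Carlo (CSMC) builds trees and other objects by climbing a partially ordered set. Its estimates are known to converge in $L^2$ when the poset is ranked, its height is finite, and the weights and test function are bounded. We remove the conditions on rank and height, assuming that the extended target has finite mass and that the backward kernel leads to the least element. The algorithm uses $K$ particles and multinomial resampling at every step, and it stops at the random step $T$ when all particles are complete. For bounded test functions, and weights whose stepwise bounds have a finite product, we bound the mean square error by a multiple of $\mathbb E[\min(T,K)]/K$, compute the order of this quantity, and find the exact leading constant when the height is unbounded. With arbitrary weights and unbounded height, the effective sample size for a nonconstant square integrable function is asymptotically at most $K/T$. Under a Cesàro condition on second moments it is exactly $K/T$: the error multiplied by $\sqrt{K/T}$ is asymptotically normal, with the posterior variance as its variance. If those second moments are summable, another estimate from the same run recovers the rate $K^{-1/2}$.

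KEY WORDS: sequential Monte Carlo; poset; random horizon; central limit theorem; phylogenetics.

## 1 Introduction

Many Bayesian phylogenetic models place a random number of latent events on a tree, such as changes in the evolutionary process (Huelsenbeck et al. 2000). A sampler that adds one event at a time has no fixed number of steps. Some of its particles are finished while others are still being built.

The CSMC algorithm of Wang, Bouchard-Côté and Doucet (2015), hereafter WBD, organizes sequential constructions by means of a poset. It extends the method of Bouchard-Côté et al. (2012) with a backward kernel, related to those of Del Moral et al. (2006), which corrects for objects that can be built in several ways. The main theorem of WBD, their Proposition 5, gives $L^2$ convergence for bounded weights and test functions when every object is completed in exactly $R$ steps.

For a fixed number of steps, much more is known. There are $L^p$ bounds and central limit theorems (Del Moral 2004; Chopin 2004), extensions to unbounded weights (Douc and Moulines 2008; Mbalawata and Särkkä 2016), variance formulas and estimators (Cérou et al. 2011; Lee and Whiteley 2018), and finite sample bounds under coverage conditions (Golowich et al. 2026). Under mixing conditions, Bérard et al. (2014) let a deterministic horizon grow with the number of particles.

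The closest work on an unbounded random number of steps concerns probabilistic programs. Lundén et al. (2021) prove convergence by sending first the number of particles and then the number of steps to infinity. Boreale and Collodi (2025) bound the effect of truncating at a fixed step. We know of no earlier rate or limit law for the algorithm that keeps resampling until all its particles are complete.

We first extend the $L^2$ theorem of WBD to posets with no rank function and no bound on their height, and make it sharp (Proposition 4). The boundedness condition that we use reduces to theirs in the ranked case. For unbounded height and a nonconstant bounded test function, the mean square error is never of order $1/K$. It is of order $(\log K)/K$ when the mass of the partial states at depth $r$ decays geometrically, and of order $K^{-\alpha/(1+\alpha)}$ when this mass decays like $r^{-\alpha}$ with $\alpha>1$.

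We then drop boundedness and study the distribution of the error when the height is unbounded (Propositions 6 and 7). Under a condition on second moments, a run that lasts $T$ steps behaves like $K/T$ independent draws from the posterior. The proposal affects this approximation only through $T$, which is observed. Without the moment condition, a run can do worse but cannot do better.

The underlying mechanism is familiar. Repeated multinomial resampling of equally weighted particles produces Wright–Fisher drift (see Koskela et al. 2020). The work here is to control the random duration of this drift, and to show that it dominates the error caused by the unfinished particles, although the same particles determine that duration.

## 2 Background and notation

### 2.1 Partial states and weights

Let $\mathcal S$ be a measurable space of partial states. It is split into the complete states $\mathcal X$ and the unfinished states $\mathcal U$, and $\mathcal U$ contains an initial state $\perp$. As in WBD, the target is extended to a finite measure $\pi$ on $\mathcal S$ with $\pi(\{\perp\})=1$. We assume $Z=\pi(\mathcal X)>0$ and write $\bar\pi=\pi|_{\mathcal X}/Z$ for the posterior.

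We write $\mu f$ for the integral of $f$ under $\mu$, and $\|\mu\|$ for the total mass. Test functions $\phi$ are defined on $\mathcal X$ and **set to zero on $\mathcal U$**. The variance of $\phi$ under $\bar\pi$ is $\sigma^2=\sigma^2(\phi)$.

The proposal $\nu^+$ is a Markov kernel from $\mathcal U$ to $\mathcal S$. The backward kernel $\nu^-$ is a Markov kernel from $\mathcal S\setminus\{\perp\}$ to $\mathcal U$. Put
$$
\tau^+(ds,ds')=\mathbf 1[s\in\mathcal U]\,\pi(ds)\nu^+_s(ds'),\qquad
\tau^-(ds,ds')=\mathbf 1[s'\ne\perp]\,\pi(ds')\nu^-_{s'}(ds).
$$
We keep the absolute continuity condition of WBD.

**Assumption 1.** *The measure $\tau^-$ has a density $w$ with respect to $\tau^+$.*

### 2.2 The ranked case

WBD further assume that positive weights correspond to the covering relation of a ranked poset, with $\perp$ at rank $0$ and $\mathcal X$ at rank $R$. Their Proposition 5 says that if $w\le C_2$ and $|\phi|\le C_1$, then the estimate at each rank converges in $L^2$.

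## 3 Methodology

### 3.1 General setup

We replace the rank condition by the following.

**Assumption 2.** *For $\pi$-almost every $s$, the Markov chain with kernel $\nu^-$ started at $s$ reaches $\perp$ after an almost surely finite number $\ell$ of steps.*

This holds whenever $\nu^-$ moves strictly downward in a poset with least element $\perp$ and no infinite descending chain. Different paths to the same state may have different lengths.

Write $\mathbb P_s$ for the law of this chain, and define the *profile*
$$
a_r=\int_{\mathcal U}\pi(ds)\,\mathbb P_s(\ell=r),\qquad r\ge0 .
$$
Then $a_0=1$ and $\sum_r a_r=\pi(\mathcal U)<\infty$. We say that the model has *unbounded height* if $a_r>0$ for every $r$. In the ranked case, $\ell$ is the rank and $a_r=0$ for $r\ge R$.

### 3.2 CSMC run to completion

A complete particle stays where it is: for $s\in\mathcal X$ we set $\nu_s^+=\delta_s$ and $w(s,\cdot)=1$. Define
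$$
Q(s,ds')=\nu^+_s(ds')w(s,s'),\qquad \gamma_r=\delta_\perp Q^r .
$$
The algorithm starts from $\pi_{0,K}=\delta_\perp$ and iterates the propagation step of WBD:
$$
\pi_{r+1,K}=\frac{\|\pi_{r,K}\|}{K}\sum_{k=1}^K w(S_{r,k},S'_{r,k})\,\delta_{S'_{r,k}}. \tag{1}
$$
Given the past, the $K$ pairs are independent, with $S_{r,k}\sim\pi_{r,K}/\|\pi_{r,K}\|$ and $S'_{r,k}\sim\nu^+_{S_{r,k}}$. Complete particles thus continue to be resampled, as they are in the WebPPL implementation described by Lundén et al. (2021). The run stops at
$$
T=\inf\{r:\pi_{r,K}(\mathcal U)=0\}
$$
and returns $\hat\pi_K=\pi_{T,K}$. We set $\hat\pi_K=0$ if $T=\infty$, and write $\bar\pi_K=\hat\pi_K/\|\hat\pi_K\|$. Normalized and rescaled errors are set to zero when $T=\infty$ or a denominator vanishes. These events will have probability tending to zero.

The same run provides a second estimate. Let $I_r$ be the part of (1) made of the terms with $S_{r,k}\in\mathcal U$ and $S'_{r,k}\in\mathcal X$. The *arrival estimate*
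$$
\tilde\pi_K=\sum_{r<T}I_r
$$
records each particle when it becomes complete. Tallies of this kind are standard in particle transport (Spanier and Gelbard 1969).

### 3.3 Mean square error

The following condition is used only where it is named.

**Assumption 3.** *There are constants $\lambda_r\ge1$ with $\Lambda=\prod_{r\ge0}\lambda_r<\infty$ such that, for each $r$, $w\le\lambda_r$ almost everywhere under $\gamma_r(ds)\nu_s^+(ds')$.*

Define
$$
d_K=\mathbb E[T\wedge K],\qquad e_K=\sum_{r=0}^{K-1}\min\Big\{1,\frac{Ka_r}{r+1}\Big\}.
$$
Limits are taken as $K\to\infty$, and implied constants may depend on the model and on $\phi$.

**Proposition 4.** *Under Assumptions 1–3, let $\phi$ be bounded.*

*(a) For every $K\ge1$,*
$$\mathbb E(\hat\pi_K\phi-\pi\phi)^2\le5\Lambda^2\|\phi\|_\infty^2\,d_K/K.$$

*(b) We have $e_K/(2\Lambda)\le d_K=O(e_K)$ and $e_K=o(\sqrt K)$.*

*(c) If the height is unbounded, then $d_K\to\infty$ and*
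$$
\mathbb E(\hat\pi_K\phi-\pi\phi)^2=\big(Z^2\sigma^2+o(1)\big)\frac{d_K}{K}.
$$

This contains the theorem of WBD. Under their hypotheses $T\le R$, and Assumption 3 holds with $\lambda_r=\max(1,C_2)$ for $r<R$ and $\lambda_r=1$ afterwards. Their statement for intermediate ranks follows from (9) below. In that case we recover the known order $1/K$. The new behaviour appears when the height is unbounded.

**Corollary 5.** *Under Assumptions 1–3, let $\phi$ be bounded with $\sigma>0$. If $a_r^{1/r}\to\rho\in(0,1)$, then*
$$
\mathbb E(\hat\pi_K\phi-\pi\phi)^2\sim\frac{Z^2\sigma^2}{\log(1/\rho)}\cdot\frac{\log K}{K}.
$$
*If $a_r\asymp r^{-\alpha}$ with $\alpha>1$, the mean square error is of exact order $K^{-\alpha/(1+\alpha)}$.*

### 3.4 Limit law with unbounded weights

Put $\phi_0=\phi-(\bar\pi\phi)\mathbf 1_{\mathcal X}$ and
$$
\Theta_K=\sqrt{K/T}\,(\bar\pi_K\phi-\bar\pi\phi).
$$
The next result places no further condition on the weights.

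**Proposition 6.** *Under Assumptions 1 and 2, suppose that the height is unbounded, $\pi\phi^2<\infty$ and $\sigma>0$. Then $\mathbb P(T<\infty)\to1$ and $T\to\infty$ in probability. Moreover:*

*(a) $\sqrt{K/T}\,(\hat\pi_K\phi-\tilde\pi_K\phi)\Rightarrow\mathcal N(0,Z^2\sigma^2)$.*

*(b) For every $x>0$, $\ \limsup_K\mathbb P(|\Theta_K|\le x)\le\mathbb P(|\mathcal N(0,\sigma^2)|\le x)$.*

*(c) $\Theta_K\Rightarrow\mathcal N(0,\sigma^2)$ if and only if $\sqrt{K/T}\,\tilde\pi_K\phi_0\to0$ in probability.*

By (b), $\sqrt K\,|\bar\pi_K\phi-\bar\pi\phi|\to\infty$ in probability for every admissible proposal.

To check the condition in (c), let $h_\phi=\lim_{j}Q^j\phi$. This is the expected final contribution of a unit mass placed at a given state. Define
$$
v_r(\phi)=\int_{\mathcal U}\gamma_r(ds)\int\nu^+_s(ds')\,w(s,s')^2\,h_{|\phi|}(s')^2 .
$$
Second moments of this type also appear in the central limit theorem for a fixed horizon.

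**Proposition 7.** *Assume the hypotheses of Proposition 6.*

*(a) If $\sum_{r<n}v_r(\phi_0)=o(n)$ as $n\to\infty$, then*
$$
\sqrt{K/T}\,(\bar\pi_K\phi-\bar\pi\phi)\Rightarrow\mathcal N(0,\sigma^2).
$$
*In addition, $\hat\sigma_K^2=\bar\pi_K\phi^2-(\bar\pi_K\phi)^2$ tends to $\sigma^2$ in probability.*

*(b) If $\sum_rv_r(\phi_0)<\infty$, then $\tilde\pi_K\phi/\|\tilde\pi_K\|-\bar\pi\phi=O_{\mathbb P}(K^{-1/2})$. If $\sum_rv_r(\mathbf 1_{\mathcal X})<\infty$, then $\|\hat\pi_K\|-Z=O_{\mathbb P}(K^{-1/2})$.*

Under (a), a single run gives the asymptotic 95% confidence interval $\bar\pi_K\phi\pm1.96\,\hat\sigma_K\sqrt{T/K}$. Under the conditions in (b), the arrival estimate and the marginal likelihood estimate keep the usual rate.

If $\phi$ and $w(s,s')h_{\mathbf 1_{\mathcal X}}(s')$ are essentially bounded, then $v_r=O(a_r)$ and all the moment conditions hold. This covers bounded $\phi$ under Assumption 3. All proofs are in the appendix.

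### 3.5 A non-clock phylogenetic example

Consider rooted non-clock trees on $n\ge2$ taxa with $m$ sites, in which each branch consists of a geometric number of episodes. An episode is an edge with its own length and rate matrix, and consecutive episodes meet at a node with one child. All rate matrices share a stationary distribution, whose smallest entry is $f>0$.

Partial states are forests of such trees. A state is complete when a merge leaves a single tree. With probability $1/2$ the proposal merges a uniformly chosen pair of roots, and otherwise it adds a one-child node above a uniformly chosen root. New edges are drawn from their prior. As in WBD, the backward kernel deletes the root of a uniformly chosen nontrivial tree.

Let $L(s)$ be the product of the likelihoods of the trees in $s$, and let $j(s)$ count the one-child nodes. Fix $q\in(0,1)$. Relative to counting measure on labelled shapes and the prior on edges, give $\pi$ the density $q^{j(s)}L(s)/L(\perp)$. A binary forest has at most $2n-2$ places for chains of one-child nodes, and $L\le1$, so $\pi$ is finite. Assumptions 1 and 2 hold, and the height is unbounded.

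If $t$ extends $s$, conditioning on the characters at the roots of $s$ gives $L(t)\le f^{-nm}L(s)$. Each discrete move has probability at least $1/(2n^2)$, so $w$ is bounded. The products of backward probabilities along the paths from $t$ to $s$ sum to at most one. Hence
$$
h_{\mathbf 1_{\mathcal X}}(s)\le f^{-nm}(2n-3)!!\,(1-q)^{-(2n-2)} .
$$
Proposition 7 therefore applies to every data set. If a clade has posterior probability $p\in(0,1)$, its CSMC estimate satisfies $\sqrt{K/T}\,(\hat p-p)\Rightarrow\mathcal N(0,p(1-p))$.

## 4 Synthetic posets

All the rates in Corollary 5 occur on a simple poset. Take a chain $\perp=u_0<u_1<\cdots$, with a complete state $x_r$ covering each $u_r$. Let $(a_r)$ be strictly decreasing and summable, with $a_0=1$. Put $\pi(u_r)=a_r$ and $\pi(x_r)=a_r-a_{r+1}$. From $u_r$, propose $u_{r+1}$ with probability $a_{r+1}/a_r$ and $x_r$ otherwise. Then $w=1$, and the profile is $(a_r)$. The loss of the rate $1/K$ thus occurs even when the proposal samples the target exactly.

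A variant of this poset shows that $o(n)$ cannot be replaced by $O(n)$ in Proposition 7(a).

**Proposition 8.** *There is a countable poset and a bounded $\phi$ satisfying the hypotheses of Proposition 6, with $v_r(\phi_0)=4$ for all $r$, for which $\Theta_K$ does not converge in law to $\mathcal N(0,\sigma^2)$.*

## 5 Conclusion and discussion

The $L^2$ theorem for CSMC needs neither a rank function nor a finite height, provided that the stepwise bounds on the weights have a finite product. Unbounded height changes the leading error. Under our moment condition, the resampling of particles that are already complete dominates all other sources of error. This gives a simple confidence interval, and it favours reporting the arrival estimate.

The results concern multinomial resampling at every step and an extension of finite mass. We have not determined the rates for other resampling schemes. The limits are taken for a fixed model, so they do not describe how the required $K$ grows with the number of taxa or sites.

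## Appendix: Proofs

Assumptions 1 and 2 hold throughout. Write $\eta_r=\pi_{r\wedge T,K}$, let $\mathcal F_r$ be the history up to the construction of $\eta_r$, and set $I_r=0$ for $r\ge T$. Put
$$
C_r=\eta_r(\mathcal X),\qquad Y_r=\eta_r(\mathcal U),\qquad M_r=C_r+Y_r,\qquad M^*=\sup_rM_r .
$$
Note that $T>r$ exactly when $Y_r>0$.

### A.1 Preliminary lemmas

**Lemma 9.** *On $\mathcal U$ we have $\gamma_r(ds)=\pi(ds)\mathbb P_s(\ell=r)$. On $\mathcal X$ we have $\gamma_r(ds)=\pi(ds)\mathbb P_s(\ell\le r)$.*

*Proof.* Let $\mu_r(ds)=\pi(ds)\mathbb P_s(\ell=r)$, so that $\mu_0=\delta_\perp$. For $f\ge0$, Assumption 1 and the Markov property give
$$
\mu_r(\mathbf 1_{\mathcal U}Qf)=\int\tau^-(ds,ds')\,\mathbb P_s(\ell=r)f(s')=\mu_{r+1}f .
$$
Since $Q$ fixes complete states, the claim follows by induction. □

Thus $\gamma_r(\mathcal U)=a_r$, and $\gamma_r\phi\to\pi\phi$ for integrable $\phi$. For $\phi\ge0$ we have $Q\phi\ge\phi$, so $h_\phi$ exists as an increasing limit. It satisfies $Qh_\phi=h_\phi$, $\gamma_rh_\phi=\pi\phi$, and $h_\phi=\phi$ on $\mathcal X$. By linearity these facts extend to integrable $\phi$, almost everywhere under each $\gamma_r$.

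The next lemma collects standard facts.

**Lemma 10.** *(a) For $f\ge0$, $\mathbb E[\eta_{r+1}f\mid\mathcal F_r]=\eta_rQf$. Also $\mathbb E\eta_r=\gamma_r$ and $\mathbb EI_r\phi=\gamma_{r+1}\phi-\gamma_r\phi$.*

*(b) For fixed $r$ and $f\in L^1(\gamma_r)$, $\eta_rf\to\gamma_rf$ in $L^1$.*

*(c) For $\phi\ge0$ and $L>0$, $\mathbb P(\sup_r\eta_r\phi>L)\le\pi\phi/L$. Also $\mathbb P(M^*>L)\le2\|\pi\|/L$.*

*Proof.* Part (a) follows from (1) when $r<T$, and from $\eta_rQ=\eta_r$ when $r\ge T$.

For (b), truncating $w(s,s')f(s')$ at level $b$ gives
$$
\mathbb E|\eta_{r+1}f-\eta_rQf|\le\frac{b\|\gamma_r\|}{\sqrt K}+2\int\gamma_r(ds)\nu_s^+(ds')\,|wf|\,\mathbf 1[|wf|>b].
$$
Let $K\to\infty$ and then $b\to\infty$, and use induction on $r$.

The first bound in (c) is Doob's inequality for the submartingale $\eta_r\phi$. The second follows from $M^*\le\sup_rC_r+\sum_rY_r$ and Markov's inequality. □

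The key estimate on $T$ says that the presence of complete particles drives the unfinished ones to extinction. Its proof compares a multinomial step with a Poisson branching step. The test functions are suggested by resistance bounds for survival on trees (Lyons 1992).

**Lemma 11.** *For $c>0$ and integers $0\le n\le m$,*
$$
\mathbb P\Big(T>m+1,\ \min_{n\le r\le m}C_r\ge c\Big)\le\frac{2K}{c\,(m-n+1)^2}\sum_{r=n}^ma_r .
$$

*Proof.* Put $\kappa=c/K$. For $f:\mathcal S\to[0,\infty]$ vanishing on $\mathcal X$, define, with $0\cdot\infty=0$,
$$
\Phi f(s)=\mathbf 1_{\mathcal U}(s)\int\nu_s^+(ds')\big(1-e^{-w(s,s')f(s')}\big).
$$
We claim that on $\{C_r\ge c\}$,
$$
\mathbb E\big[e^{-\eta_{r+1}f/\kappa}\mid\mathcal F_r\big]\ge e^{-\eta_r\Phi f/\kappa}. \tag{2}
$$
If $r\ge T$, both sides equal one. Otherwise put $y=Y_r/C_r$ and $t=C_r/c\ge1$. Let $\mathbb E'$ denote integration against the probability measure $\mathbf 1_{\mathcal U}(s)\eta_r(ds)\nu_s^+(ds')/Y_r$, and put $u=\mathbb E'(1-e^{-twf})$. The $K$th root of the left side of (2) is
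$$
\frac{1+y\,\mathbb E'e^{-(1+y)twf}}{1+y}\ \ge\ \frac{1+y(1-u)^{1+y}}{1+y}\ \ge\ e^{-yu}.
$$
The first inequality is Jensen's. In the second, the two sides agree at $u=0$, and their derivatives in $u$ satisfy $-y(1-u)^y\ge-ye^{-yu}$. By concavity, $u\le t\,\mathbb E'(1-e^{-wf})=t\,\eta_r\Phi f/Y_r$. Thus $Kyu\le\eta_r\Phi f/\kappa$, which proves (2).

Now set
$$
g_0=\infty\cdot\mathbf 1_{\mathcal U},\qquad g_j=\frac2{j^2}\sum_{i<j}Q^i\mathbf 1_{\mathcal U}\quad(j\ge1).
$$
For $x\ge0$ and real $b$ we have
$$1-e^{-x}\le \frac{2x}{2+x}\le b^2x+2(1-b)^2 .$$
Taking $b=j/(j+1)$ gives $\Phi g_j\le g_{j+1}$ for $j\ge1$. This also holds for $j=0$, since $\Phi g_0\le\mathbf 1_{\mathcal U}$. By (2), the process
$$
\mathbf 1[C_i\ge c\text{ for }n\le i<r]\,\big(1-e^{-\eta_rg_{m+1-r}/\kappa}\big),\qquad n\le r\le m+1,
$$
is a supermartingale. Its last value is the indicator of the event in the lemma. Its initial expectation is at most $\gamma_ng_{m+1-n}/\kappa$, which is the stated bound. □

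The noise created by resampling complete particles is
$$
D_r(\phi)=\mathbf 1[r<T]\Big(\frac{M_r}{K}\sum_{k=1}^K\phi(S_{r,k})-\eta_r\phi\Big).
$$
These are martingale differences, and
$$
\eta_{r+1}\phi=\eta_r\phi+D_r(\phi)+I_r\phi . \tag{3}
$$

**Lemma 12.** *We have $\mathbb P(T\le K^{2/3})\to1$. For integrable $\phi$ and $\varepsilon>0$,*
$$
\lim_{n\to\infty}\limsup_{K\to\infty}\mathbb P\Big(\sup_{r\ge n}|\eta_r\phi-\pi\phi|>\varepsilon\Big)=0. \tag{4}
$$
*In particular $\hat\pi_K\phi\to\pi\phi$ in probability. If the height is unbounded, then $T\to\infty$ in probability.*

*Proof.* Let $N=\lfloor K^{2/3}\rfloor$. We first prove (4) with the supremum restricted to $n\le r\le N$. By Lemma 10(c) and approximation in $L^1(\pi)$, we may take $\phi$ bounded. Then $\mathbb E[D_r^2\mid\mathcal F_r]\le M_r^2\|\phi\|_\infty^2/K$. The maximal inequality for the differences $D_r\mathbf 1[M_r\le L]$ gives
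$$
\mathbb P\Big(\max_{n\le r\le N}\Big|\sum_{i=n}^{r-1}D_i\Big|>\varepsilon\Big)\le\frac{2\|\pi\|}L+\frac{L^2\|\phi\|^2_\infty N}{K\varepsilon^2}.
$$
This vanishes as $K\to\infty$ and then $L\to\infty$. Also $\eta_n\phi\to\gamma_n\phi$ in $L^1$, and $\mathbb E\sum_{r\ge n}I_r|\phi|=\pi|\phi|-\gamma_n|\phi|$. Summing (3) and letting $n\to\infty$ proves the restricted statement.

Lemma 11 with $c=Z/2$ and $m=N-1$ gives
$$
\mathbb P(T>N)\le\mathbb P\Big(\min_{n\le r\le N}C_r<Z/2\Big)+\frac{4K\pi(\mathcal U)}{Z(N-n)^2}.
$$
By the restricted statement for $\mathbf 1_{\mathcal X}$, the right side vanishes as $K\to\infty$ and then $n\to\infty$. Since $\eta_r$ is constant from step $T$ on, (4) follows.

Finally, if $a_r>0$, then $Y_r\to a_r$ in $L^1$ implies $\mathbb P(T>r)\to1$. □

### A.2 The limit law

For $r<T$, let $J_r=\{k:S_{r,k}\in\mathcal X\}$. Call the *skeleton* of the run the sets $J_r$ together with the pairs $(S_{r,k},S'_{r,k})$ for $k\notin J_r$. Let $\mathcal G$ be the sigma-algebra that it generates.

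The skeleton data of the steps before $r$ determine $\eta_r|_{\mathcal U}$ and $C_r$, because
$$
C_{r+1}=C'_r+\|I_r\|,\qquad\text{where } C_r'=M_r|J_r|/K .
$$
Given $\mathcal F_r$, the law of the skeleton data of step $r$ depends only on $\eta_r|_{\mathcal U}$ and $C_r$. The run can therefore be generated in two stages. First generate the entire skeleton. Then, for $r=0,1,\dots$ in turn, draw the states $S_{r,k}$, $k\in J_r$, independently from $\eta_r|_{\mathcal X}/C_r$. The variables $T$, $M_r$ and $\tilde\pi_K$ are $\mathcal G$-measurable.

We use the following conditional martingale limit theorem (Douc and Moulines 2008, Theorem A.3). Consider an adapted triangular array whose terms have conditional mean zero and finite conditional variance. Suppose that the sum of the conditional variances tends in probability to a constant $s^2>0$, and that the conditional Lindeberg sums tend to zero in probability. Then the characteristic function of the row sum, conditional on the initial sigma-algebra of the row, tends in probability to $e^{-t^2s^2/2}$ for each $t$.

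**Lemma 13.** *Under the hypotheses of Proposition 6, for each real $t$,*
$$
\mathbb E\Big[\exp\big(it\sqrt{K/T}\,(\hat\pi_K\phi-\tilde\pi_K\phi)\big)\,\Big|\,\mathcal G\Big]\to e^{-t^2Z^2\sigma^2/2}
$$
*in probability. Also $\|\hat\pi_K\|-\|\tilde\pi_K\|=O_{\mathbb P}(K^{-1/2})$.*

*Proof.* On $\{T<\infty\}$, (3) gives $\hat\pi_K\phi-\tilde\pi_K\phi=\sum_{r<T}D_r(\phi)$. Put $m_r=\eta_r\phi/C_r$, with $0/0=0$ here and below. For $r<T$ write $D_r=\alpha_r+\beta_r$, where
$$
\alpha_r=\frac{M_r}K\sum_{k\in J_r}\big(\phi(S_{r,k})-m_r\big),\qquad\beta_r=m_r(C_r'-C_r).
$$
Given $\mathcal F_r$, the count $|J_r|$ is binomial with parameters $K$ and $C_r/M_r$. So $\beta_r$ is conditionally centred, with conditional variance
$$m_r^2C_rY_r/K\le(\eta_r\phi^2)Y_r/K.$$
Hence $\sum_{r<T}\beta_r\mathbf 1[\eta_r\phi^2\le L]$ has second moment at most $L\pi(\mathcal U)/K$. By Lemma 10(c), $\sum_{r<T}\beta_r=O_{\mathbb P}(K^{-1/2})$. The same argument for $\mathbf 1_{\mathcal X}$, where $\alpha_r=0$, proves the last assertion. Since $T\to\infty$, it remains to treat the $\alpha_r$.

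Order the $K^2$ variables
$$
\xi_{r,k}=\mathbf 1[r<T\le K,\ k\in J_r]\,\frac{M_r\big(\phi(S_{r,k})-m_r\big)}{\sqrt{KT}},\qquad 0\le r<K,\ 1\le k\le K,
$$
lexicographically. They are conditionally centred for the filtration that starts with $\mathcal G$ and reveals the second-stage draws one at a time. On $\{T\le K\}$, their sum is $\sqrt{K/T}\sum_{r<T}\alpha_r$, and their conditional variances add up to $T^{-1}\sum_{r<T}W_r$, where
$$
W_r=M_r\frac{C'_r}{C_r}\Big(\eta_r\phi^2-\frac{(\eta_r\phi)^2}{C_r}\Big).
$$
For fixed $r$, $W_r$ is bounded in probability, by Lemma 10(c) and because $C_r'/C_r$ has conditional mean at most one. So any fixed number of initial terms contributes $o_{\mathbb P}(1)$ to the average.

The expectations of $\sum_{r\ge n}Y_r$ and $\sum_{r\ge n}\|I_r\|$ tend to zero as $n\to\infty$, uniformly in $K$. Together with (4) for $\mathbf 1_{\mathcal X}$, $\phi$ and $\phi^2$, this yields
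$$
\lim_n\limsup_K\mathbb P\Big(\sup_{n\le r<T}|W_r-Z^2\sigma^2|>\varepsilon\Big)=0 .
$$
The sum of the conditional variances therefore tends to $Z^2\sigma^2$ in probability.

On $\{T\le K\}$, the Lindeberg sum is
$$
\frac1T\sum_{r<T}M_r\frac{C_r'}{C_r}\int_{\mathcal X}(\phi-m_r)^2\,\mathbf 1\big[M_r|\phi-m_r|>\varepsilon\sqrt{KT}\big]\,d\eta_r .
$$
The $r$th summand is at most $W_r$, so the terms with $r<n$ are again negligible. Choose $n$ and $L$ so that, with probability as close to one as desired for large $K$, the quantities $M_r$, $|m_r|$ and $C_r'/C_r$ are at most $L$ for all $n\le r<T$. Fix $b\ge L$. On this event and for large $K$, each remaining summand is at most
$$4L^2\sup_r\eta_r(\phi^2\mathbf 1[|\phi|>b]).$$
By Lemma 10(c), this tends to zero in probability as $b\to\infty$, uniformly in $K$. The martingale limit theorem now applies. □

*Proof of Proposition 6.* The statements about $T$ are in Lemma 12, and (a) follows from Lemma 13. Put
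$$
G_K=Z^{-1}\sqrt{K/T}\,(\hat\pi_K\phi_0-\tilde\pi_K\phi_0),\qquad B_K=Z^{-1}\sqrt{K/T}\,\tilde\pi_K\phi_0 .
$$
With probability tending to one, $\Theta_K=(Z/\|\hat\pi_K\|)(G_K+B_K)$, and the prefactor tends to one in probability. The variable $B_K$ is $\mathcal G$-measurable.

By Lemma 13, the conditional law of $G_K$ given $\mathcal G$ converges weakly, in probability, to $\mathcal N(0,\sigma^2)$. The limit is continuous, so the convergence is uniform over intervals. Among intervals of a given length, the centred one has the largest normal probability. This proves (b).

Lemma 13 also gives
$$\mathbb Ee^{it(G_K+B_K)}=e^{-t^2\sigma^2/2}\,\mathbb Ee^{itB_K}+o(1).$$
Thus the normal limit holds exactly when $\mathbb Ee^{itB_K}\to1$ for all $t$, which is (c). □

The stopping time may be correlated with the error of the arrival estimate, and it need not be concentrated. The next proof handles both difficulties by stopping at a low quantile of $T$. If the run has a fair chance of having ended by a given step, little target mass can remain beyond that step.

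**Lemma 14.** *Let $\phi$ be integrable and $V_n=\sum_{r<n}v_r(\phi)$. If $V_\infty<\infty$, then $\tilde\pi_K\phi-\pi\phi=O_{\mathbb P}(K^{-1/2})$. If $V_n=o(n)$ and the height is unbounded, then $\sqrt{K/T}\,(\tilde\pi_K\phi-\pi\phi)\to0$ in probability.*

*Proof.* Define
$$
A_n=\sum_{r<n}I_r\phi+\eta_n(\mathbf 1_{\mathcal U}h_\phi),\qquad z_n=\gamma_n(\mathbf 1_{\mathcal U}h_{|\phi|})=\pi|\phi|-\gamma_n|\phi| .
$$
Then $A_0=\pi\phi$, and Lemma 10(a) gives
$$
\mathbb E|\tilde\pi_K\phi-A_n|\le2z_n . \tag{5}
$$
For $r<T$,
$$
A_{r+1}-A_r=\frac{M_r}K\sum_{k\notin J_r}w(S_{r,k},S'_{r,k})h_\phi(S'_{r,k})-\eta_r(\mathbf 1_{\mathcal U}h_\phi),
$$
and the increment is zero for $r\ge T$. It is conditionally centred. After multiplication by $\mathbf 1[M_r\le L]$, its second moment is at most $Lv_r(\phi)/K$. Therefore
$$
\mathbb P(|A_n-\pi\phi|\ge x,\ M^*\le L)\le\frac{LV_n}{Kx^2}. \tag{6}
$$
If $V_\infty<\infty$, let $n\to\infty$ in (5) and (6), and use Lemma 10(c). This proves the first assertion.

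Next consider the martingale $\eta_rQ^{n-r}(\mathbf 1_{\mathcal U}h_{|\phi|})$, $0\le r\le n$. Its test functions vanish on $\mathcal X$ and lie between $0$ and $h_{|\phi|}$, so its increments obey the same second moment bound. It starts at $z_n$, and it ends at zero on $\{T\le n\}$. Hence
$$
z_n^2\ \mathbb P(T\le n,\ M^*\le L)\le LV_n/K . \tag{7}
$$
Fix $\varepsilon\in(0,1)$, and let $n_K$ be the least $n$ with $\mathbb P(T\le n)\ge\varepsilon$. By Lemma 12, $n_K$ is finite for large $K$ and tends to infinity. Choose $L=4\|\pi\|/\varepsilon$, so that $\mathbb P(M^*>L)\le\varepsilon/2$. Then (7) gives
$$z_{n_K}^2\le\frac{2LV_{n_K}}{\varepsilon K}=o(n_K/K).$$
Since $\mathbb P(T<n_K)<\varepsilon$, (5) and (6) at $n=n_K$ show that for every $\delta>0$,
$$
\limsup_K\mathbb P\big(\sqrt{K/T}\,|\tilde\pi_K\phi-\pi\phi|>\delta\big)\le3\varepsilon/2 .
$$
Let $\varepsilon\to0$. □

*Proof of Proposition 7.* Since $\pi\phi_0=0$, the normal limit follows from Lemma 14 and Proposition 6(c). Lemma 12 gives $\hat\sigma_K^2\to\sigma^2$.

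By Lemmas 12 and 13, $\|\tilde\pi_K\|\to Z$ in probability. The first error in (b) equals $\tilde\pi_K\phi_0/\|\tilde\pi_K\|$, so Lemma 14 bounds it. For the second, combine Lemma 14 for $\mathbf 1_{\mathcal X}$ with the last assertion of Lemma 13. □

*Proof of Proposition 8.* Take a chain $\perp=u_0<u_1<\cdots$, with two complete states $x_r^\pm$ covering each $u_r$. Put
$$\pi(u_r)=4^{-r},\qquad\pi(x_r^\pm)=2^{-r-1},\qquad\phi(x_r^\pm)=\pm1.$$
Then $Z=2$, $\phi_0=\phi$ and $\sigma=1$. From $u_r$, propose $u_{r+1}$ with probability $1/2$, and each $x_r^\pm$ with probability $1/4$. The weights of these moves are $1/2$ and $2^{r+1}$, and $h_{|\phi|}(u_r)=2^{r+1}$. So $wh_{|\phi|}=2^{r+1}$ on every move from $u_r$, and $v_r(\phi)=4$.

Condition on the run with the signs of the complete states erased. Then $\tilde\pi_K\phi$ is a weighted sum of independent fair signs, with variance
$$
s_K^2=\frac1K\sum_{r<T}2^{r+1}M_r\|I_r\| .
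$$
Apply (6) to the indicator of $\{x_r^+,x_r^-\}$ with $n=r+1$. For this function $A_n=\|I_r\|$ and $V_n\le4(r+1)$, so
$$
\mathbb P\big(\|I_r\|<2^{-r-1},\ M^*\le L\big)\le L(r+1)4^{r+2}/K .
$$
The sum of these bounds over $r\le\frac14\log_2K$ tends to zero. Together with Lemma 10(c), (4) and $M_r\ge C_r$, this shows that $s_K^2\ge(\log_2K)/(5K)$ with probability tending to one.

Lemma 11 with $c=1$ and $n=m=\lceil\log_2K\rceil$, together with (4), gives $\mathbb P(T\le\log_2K+2)\to1$. Thus $\mathbb P(s_K^2\ge T/(6K))\to1$.

The conditional fourth moment of $\tilde\pi_K\phi$ is at most $3s_K^4$. By the Paley–Zygmund inequality, $(\tilde\pi_K\phi)^2\ge s_K^2/2$ with conditional probability at least $1/12$. The condition in Proposition 6(c) therefore fails. □

### A.3 The mean square error

We now impose Assumption 3. Put $\Lambda_r=\prod_{i<r}\lambda_i$. Induction gives $M_r\le\Lambda_r$ almost surely, and $Q^j1\le\Lambda/\Lambda_r$ almost everywhere under $\gamma_r$, for every $j$. Since $a_{r+1}\le\lambda_ra_r$, we also have
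$$
a_m\le\Lambda a_r\qquad(r\le m). \tag{8}
$$
For bounded $f$, consider the martingale $\eta_rQ^{m-r}f$, $r\le m$. Each step before $T$ is a centred sum of $K$ conditionally independent terms, each bounded by $\Lambda\|f\|_\infty/K$ before centring. Therefore
$$
\mathbb E(\eta_mf-\gamma_mf)^2\le\Lambda^2\|f\|_\infty^2\,\mathbb E[T\wedge m]/K . \tag{9}
$$
When $f=\mathbf 1_{\mathcal U}$ the terms are nonnegative, so step $r$ has conditional variance at most $(\Lambda/K)\eta_rQ^{m-r}\mathbf 1_{\mathcal U}$. Thus $\operatorname{Var}Y_m\le m\Lambda a_m/K$, and the Cauchy–Schwarz inequality gives
$$
\mathbb P(T>m)=\mathbb P(Y_m>0)\ge\frac{a_m}{a_m+m\Lambda/K}\ge\frac1{2\Lambda}\min\Big\{1,\frac{Ka_m}{m+1}\Big\}. \tag{10}
$$

Fix $n_0$ with $\gamma_{n_0}(\mathcal X)\ge3Z/4$. For large $K$ define
$$
j=\lfloor K/\sqrt{\log K}\rfloor,\qquad N=2j+1,\qquad d'_K=\mathbb E[T\wedge N],\qquad p_K=\mathbb P\Big(\min_{n_0\le r\le N}C_r<Z/2\Big).
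$$

**Lemma 15.** *We have $Kp_K=o(d_K')$, $\ d_K'=O(e_K)$ and $K\,\mathbb P(T>N)=o(e_K)$.*

*Proof.* Consider the martingale equal to $\eta_rQ^{n_0-r}\mathbf 1_{\mathcal X}$ for $r\le n_0$, and to $C_{n_0}+\sum_{i=n_0}^{r-1}D_i(\mathbf 1_{\mathcal X})$ afterwards. It starts at or above $3Z/4$, and by (3) it is at most $C_r$ for $r\ge n_0$. If the particles are revealed one at a time, it has at most $K(T\wedge N)$ nonzero increments up to step $N$, each bounded by $2\Lambda/K$. The inequalities of Doob and Burkholder with exponent four give
$$
p_K=O\big(\mathbb E[(T\wedge N)^2]/K^2\big)=O(Nd_K'/K^2).
$$
Since $N=o(K)$, this proves the first claim.

For $n_0\le i\le j$, apply Lemma 11 with $(n,m)=(i,2i)$ and $c=Z/2$. By (8),
$$
\mathbb P(T>2i+1)\le p_K+\min\Big\{1,\frac{4\Lambda}Z\frac{Ka_i}{i+1}\Big\}. \tag{11}
$$
Summing gives $d_K'\le2n_0+1+Np_K+O(e_K)$. As $e_K\ge1$ and $Np_K=o(d'_K)$, the second claim follows.

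Taking $i=j$ in (11) gives
$$K\,\mathbb P(T>N)\le o(e_K)+O(Ka_j\sqrt{\log K}).$$
By (8), $a_j\le\Lambda\pi(\mathcal U)/(j+1)$, so $Ka_j=O(\sqrt{\log K})$. Using (8) once more, for large $K$,
$$
e_K\ge\sum_{\log K\le r\le j}\frac{Ka_j}{\Lambda(r+1)}\ge\frac{Ka_j\log K}{2\Lambda}.
$$
This proves the third claim. □

*Proof of Proposition 4.* The martingale $H_r=\eta_rh_\phi$ starts at $\pi\phi$ and equals $\hat\pi_K\phi$ for $r\ge T$. The quantities $|H_r|$, $|\hat\pi_K\phi|$ and $|\pi\phi|$ are all at most $\Lambda\|\phi\|_\infty$. Hence, for every $m$,
$$
\big|\mathbb E(\hat\pi_K\phi-\pi\phi)^2-\mathbb E(H_m-\pi\phi)^2\big|\le4\Lambda^2\|\phi\|_\infty^2\,\mathbb P(T>m). \tag{12}
$$
The argument for (9) gives $\mathbb E(H_K-\pi\phi)^2\le\Lambda^2\|\phi\|^2_\infty d_K/K$. Since $\mathbb P(T>K)\le d_K/K$, (a) follows.

Summing (10) over $m<K$ gives $d_K\ge e_K/(2\Lambda)$. Since $0\le d_K-d_K'\le K\,\mathbb P(T>N)$, Lemma 15 gives $d_K=O(e_K)$ and $d_K'\sim d_K$. For each $\delta>0$,
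$$
e_K\le\delta\sqrt K+1+\frac{\sqrt K}\delta\sum_{r\ge\delta\sqrt K}a_r=\delta\sqrt K+o(\sqrt K).
$$
This completes (b).

For (c), unbounded height implies $e_K\to\infty$, and so $d_K\to\infty$. For $r<T$,
$$
K\operatorname{Var}(H_{r+1}\mid\mathcal F_r)=M_r\int\eta_r(ds)\nu_s^+(ds')\,w(s,s')^2h_\phi(s')^2-H_r^2=W_r'+O(Y_r),
$$
where $W_r'=C_r\,\eta_r\phi^2-(\eta_r\phi)^2$. The implied constant and a bound on $W_r'$ depend only on $\Lambda$ and $\|\phi\|_\infty$. Since $\sum_r\mathbb EY_r=\pi(\mathcal U)$,
$$
K\,\mathbb E(H_N-\pi\phi)^2=\mathbb E\sum_{r<T\wedge N}W_r'+O(1).
$$
Fix $\delta>0$. As $r\to\infty$, the means of $C_r$, $\eta_r\phi$ and $\eta_r\phi^2$ tend to $Z$, $\pi\phi$ and $\pi\phi^2$. By (9) and Chebyshev's inequality, there are $n$ and $b$, independent of $K$, such that
$$
\mathbb P(|W_r'-Z^2\sigma^2|>\delta)\le b\,d_K'/K\qquad(n\le r\le N).
$$
It follows that
$$
\mathbb E\sum_{r<T\wedge N}|W_r'-Z^2\sigma^2|\le O(n)+\delta d_K'+O(bNd_K'/K)=(\delta+o(1))\,d_K' .
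$$
As $\delta$ is arbitrary, $K\,\mathbb E(H_N-\pi\phi)^2=(Z^2\sigma^2+o(1))d_K$. Now (12) with $m=N$ and Lemma 15 prove (c). □

*Proof of Corollary 5.* If $a_r\asymp r^{-\alpha}$, then $e_K\asymp K^{1/(1+\alpha)}$, and Proposition 4 applies.

In the geometric case, put $b_K=\log K/\log(1/\rho)$ and fix $\delta\in(0,1)$. The first inequality in (10) shows that $\mathbb P(T>\lfloor(1-\delta)b_K\rfloor)\to1$. Lemma 11 with $n=m$ gives
$$\mathbb P(T>m+1)\le p_K+4Ka_m/Z\qquad(n_0\le m\le N).$$
Since $K\sum_{m\ge(1+\delta)b_K}a_m\to0$, we obtain $d_K'\le(1+\delta)b_K+O(1)+o(d_K')$. Thus $d_K\sim b_K$, and Proposition 4(c) gives the result. □
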